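# On the universality of sparse and low-rank models for ADMM: exact embedding of rational semidefinite programs and three-block divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct extension of the alternating direction method of multipliers (ADMM) to three blocks can fail on general convex models, yet it works well on models that split a matrix into sparse and low-rank parts. We study what the form of these models can guarantee. Given a semidefinite program with rational data and a bounded region, we construct an instance of robust principal component analysis on which ADMM, from corresponding starting points, reproduces the iterates of the semidefinite program exactly, up to an affine similarity, for as long as the run stays in that region. The instance is extremely large. The result extends to other splitting schemes and to two three-block versions of the model. We then show that the direct extension of ADMM has nonconvergent periodic orbits on some instances of linearized image alignment and of latent variable Gaussian graphical model selection, for every constant penalty parameter and every update order. Finally, for robust principal component analysis, and for its strongly convex three-block version with a small penalty parameter, we show that the worst-case distance to the solution set on a fixed instance can decay with an arbitrarily small polynomial exponent.

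**Keywords** Alternating direction method of multipliers · Robust principal component analysis · Semidefinite programming · Universality · Divergence

## 1 Introduction

Several widely used models in statistics and image processing write a matrix as a sum of structured parts. They have the form

$$\min\{\theta_1(x_1)+\theta_2(x_2)+\theta_3(x_3)\mid x_1+x_2+x_3=D\}\tag{1.1}$$

with closed proper convex functions $\theta_i$. For $\beta>0$, let
$$\mathcal L_\beta(x,z)=\sum_i\theta_i(x_i)-\Big\langle z,\sum_i x_i-D\Big\rangle+\frac\beta2\Big\|\sum_i x_i-D\Big\|^2.$$
The direct extension of ADMM is

$$\begin{cases}
x_1^{k+1}=\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,z^k),\\
x_2^{k+1}=\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,z^k),\\
x_3^{k+1}=\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,z^k),\\
z^{k+1}=z^k-\beta(x_1^{k+1}+x_2^{k+1}+x_3^{k+1}-D).
\end{cases}\tag{1.2}$$

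We consider four applications. In the first three, the variables are real $N\times N$ matrices, $\theta_1=\|\cdot\|_*$ is the nuclear norm, and $\theta_2=\lambda\|\cdot\|_1$ is a multiple of the entrywise $\ell_1$ norm. We write $\delta_K$ for the indicator function of a set $K$.

- **(P)** Robust principal component analysis [3] has $\theta_3=\delta_{\{0\}}$. Here (1.2) is the two-block ADMM, and the standard weight is $\lambda=1/\sqrt N$.
- **(Q)** Its noisy version in penalized form [23] has $\theta_3=\frac\mu2\|\cdot\|^2$ with $\mu>0$.
- **(A)** Linearized image alignment [15] has $\theta_3=\delta_{\mathcal J}$. Here $\mathcal J$ consists of the matrices whose $j$th column lies in the range of a given matrix $J_j$, for every $j$.
- **(G)** Latent variable Gaussian graphical model selection [4] has symmetric variables, $D=0$, and
$$\theta_1=\langle\Sigma,\cdot\rangle-\log\det,\qquad\theta_2=\alpha\|\cdot\|_1,\qquad\theta_3=\gamma\operatorname{tr}+\delta_{\mathbb S_+}.$$

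Earlier results on (1.2) are of two kinds. Those of the first kind are negative. Chen, He, Ye and Yuan [5] showed that the scheme can diverge. Xu and Wang [22] recently found periodic orbits with identity constraint matrices, using two quadratic functions and an orthant. In these examples the functions or the constraint matrices are designed for the purpose, so the four models above are not covered.

Results of the second kind restore convergence, either by correcting the iterates [10] or by restricting the model. Cai, Han and Yuan [2] and Li, Sun and Toh [12] proved convergence when one function is strongly convex and $\beta$ is small; see [19] for more blocks. Lin, Ma and Zhang [13] removed the restriction on $\beta$ for a class containing (Q). Neither (A) nor (G) has a strongly convex function. The three-block sweep is used for (A) in [15] without a convergence proof, and the lack of such a proof for (G) is pointed out in [14].

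The aim stated in [2] is to explain the practical success of (1.2) by conditions that its applications satisfy. Since these applications are built from a few very special functions, one may hope that the functions themselves supply the explanation. We test this hope by comparing the applications with the semidefinite model

$$\min\{\langle C,X_2\rangle+f_3(X_3)\mid X_1+X_2+X_3=B,\ X_1\succeq0,\ X_2\in W\},\tag{1.3}$$

where $W$ is a subspace of the symmetric matrices $\mathbb S^n$. For $f_3=\delta_{\{0\}}$ this is a general semidefinite program, in the form to which ADMM is applied in [21]. We prove three results.

1. **Universality.** Let $W$ and $C$ be rational. On any prescribed bounded region, the iteration for (1.3) is an exact copy of the iteration for an instance of (P), (Q) or (A) with $\lambda=1/\sqrt N$. The three cases correspond to $f_3=\delta_{\{0\}}$, $f_3=\frac\mu2\|\cdot\|^2$, and $f_3=\delta_{W'}$ with $W'$ a subspace of traceless matrices (Theorem 4.1).
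2. **Divergence.** For every $\beta$ and every update order, (1.2) has an orbit of period 16 on some instance of (A) and on some instance of (G) (Theorems 5.1 and 5.2).
3. **Slow convergence.** For every $\epsilon>0$, there are instances of (P), and of (Q) with $\beta<6\mu/17$, on which the distance to the solution set after $k$ iterations is at least of order $k^{-\epsilon}$, in the worst case over a bounded set of starting points (Theorem 6.1).

These are worst-case statements. The size $N$ involves iterated exponentials, the starting points are generally not zero, and we do not claim that the instances satisfy statistical incoherence assumptions.

It is well known that (P) can be written as a semidefinite program; Theorem 4.1 goes in the opposite direction. The closest precedents we know are the universality theorems for transportation polytopes [7] and local marginal polytopes [16]. Those reductions are efficient and concern feasible sets and solutions. Ours is inefficient, but it preserves the iterates. Its main tool adapts techniques for nonlocal quantum measurement [6, 20], as explained in Remark 3.1. No knowledge of that subject is needed.

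Section 2 fixes notation and the optimality conditions. Section 3 shows how to turn a rational subspace into a sparsity pattern, and Sect. 4 proves the embedding theorem. Divergence is treated in Sect. 5 and convergence rates in Sect. 6. Section 7 lists the remaining questions.

## 2 Preliminaries

### 2.1 Notation

For a matrix, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_\infty$ the largest modulus of an entry. The transpose is $M^T$ and the conjugate transpose is $M^*$. A subspace is *rational* if it has a basis with rational entries. The field with $h$ elements is $\mathbb F_h$, and $P_m=m^{-1}\mathbf 1\mathbf 1^T$ is the $m\times m$ averaging matrix.

Recall that $g\in\partial\|x\|_*$ if and only if $\|g\|_2\le1$ and $\langle g,x\rangle=\|x\|_*$. In that case $x=U_1XV_1^T$ with $X\succeq0$, where $U_1V_1^T$ is the part of a singular value decomposition of $g$ that belongs to the singular value one.

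### 2.2 Optimality characterization

Each subproblem in (1.2) has a unique solution. Hence a sequence is generated by (1.2) if and only if

$$g_i^{k+1}=z^k-\beta\Big(\sum_{j\le i}x_j^{k+1}+\sum_{j>i}x_j^k-D\Big),\qquad z^{k+1}=g_3^{k+1},\tag{2.1}$$

and

$$g_i^{k+1}\in\partial\theta_i(x_i^{k+1}),\qquad i=1,2,3.\tag{2.2}$$

For another update order, (2.1) is read with the blocks listed in that order.

The equations (2.1) are preserved when a real linear map is applied to all vectors. They are also preserved when constants are added to the $x_i^k$ and their sum is added to $D$, or when one constant is added to $z^k$ and to all the $g_i^k$.

**Lemma 2.1** *Let $|\xi|=1$, $\xi\ne1$ and $d=1-\xi^{-1}$. Let $g_0,\dots,g_3$ be complex vectors with $g_0=(1-d^2)g_3$, and put $u_i=(g_{i-1}-g_i)/(\beta d)$. Then $x_i^k=\xi^ku_i$, $g_i^k=\xi^kg_i$ and $z^k=\xi^kg_3$ satisfy (2.1) with $D=0$.*

*Proof* We have $\beta\sum_ju_j=-dg_3$, $\ \xi-1=\xi d$ and $\xi(1-d^2)=1+d$. Therefore
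$$g_3-\beta\Big(\xi\sum_{j\le i}u_j+\sum_{j>i}u_j\Big)=(1+d)g_3-\xi(g_0-g_i)=\xi g_i.\qquad∎$$

## 3 Turning a subspace into a sparsity pattern

Singular value thresholding commutes with every map $Y\mapsto U(Y\otimes I_r)V^T$ in which $U$ and $V$ have orthonormal columns. We show that such a map can send any rational subspace and its orthogonal complement to matrices with disjoint supports.

We first work over the field generated by the roots of unity. A *scaled isometry* is a matrix $U$ over this field such that $U^*U$ is a positive rational multiple of the identity. For matrices $M$ and $M'$ that depend linearly on $Y\in\mathbb R^{n\times n}$, write $M\to M'$ if
$$M'=U(M\otimes I_r)V^T$$
for some $r$ and some scaled isometries $U,V$. This relation is transitive and is preserved by transposing both sides.

A *mask* is a matrix with exactly one nonzero entry in each column and at most one in each row, all nonzero entries being roots of unity. Let $y$ be a complex vector that depends linearly on $Y$. A *column array* for $y$ is a block matrix $[G_{ab}\,y]_{a\in\mathcal A,b\in\mathcal B}$, where the $G_{ab}$ are masks of one size. An *array* is a column array or the transpose of one. We call $y$ *reachable* if $Y\to M$ for some array $M$ for $y$.

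The following *elementary operations* clearly preserve reachability:

- permuting the coordinates, or multiplying them by roots of unity;
- multiplying the whole vector by a positive rational number;
- appending or deleting coordinates that vanish identically.

**Lemma 3.1** *The vector $\operatorname{vec}Y$ of all entries of $Y$ is reachable.*

*Proof* Use indices in $\mathbb Z_n$, and let $\zeta=e^{2\pi\mathrm i/n}$. The entry of $Y\otimes I_n$ in row $(i,j)$ and column $(l,j')$ is $Y_{il}$ if $j=j'$, and zero otherwise. Define
$$Ve_{(l,j')}=\sum_{\gamma\in\mathbb Z_n}\zeta^{\gamma j'}e_{(l-j',\gamma)}.$$
Then $V^*V=nI$. The entry of $(Y\otimes I_n)V^T$ in row $(i,j)$ and column $(\alpha,\gamma)$ is $\zeta^{\gamma j}Y_{i,j+\alpha}$. This is a column array with one block row. ∎

The next lemma puts all masks into a standard form.

**Lemma 3.2** *Let $p$ be prime and $\omega=e^{2\pi\mathrm i/p}$. Let $y$ be reachable, with coordinates indexed by $\mathcal I=\mathbb F_p^s$. Then $Y\to M$ for an array $M$ for $y$ whose masks have the form*
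$$(G_{ab}\,y)_i=\zeta_{ab}\,\omega^{f_{ab}(i)}\,y_{i+c_{ab}},\qquad i\in\mathcal I,\tag{3.1}$$
*where $\zeta_{ab}$ is a root of unity, $c_{ab}\in\mathcal I$, and $f_{ab}:\mathcal I\to\mathbb F_p$ is affine.*

*Proof* Both steps are written for a column array $M$. The other case follows by transposition.

*Step 1: the form (3.1) with arbitrary functions $f_{ab}$.* Index the rows of $M$ by pairs $(a,l)$, where $l$ is the position inside a block. Choose $m$ so that all nonzero mask entries are powers of $\zeta=e^{2\pi\mathrm i/m}$.

If row $l$ of $G_{ab}$ has the entry $\zeta^e$ in column $j$, put $h_b(a,l)=(j,e)\in\mathcal I\times\mathbb Z_m$. If that row is zero, put $h_b(a,l)=0$. Thus $h(a,l)=(h_b(a,l))_b$ belongs to the group $\mathcal T=(\mathcal I\times\mathbb Z_m)^{\mathcal B}$. For $t\in\mathcal T$ write $t_b=(t_b',t_b'')$, and define
$$Ue_{(a,l,t)}=\sum_\psi\omega^{\psi(l)}e_{(a,\;t-h(a,l),\;\psi)},\qquad Ve_{(b,t)}=\zeta^{-t_b''}\sum_\chi\omega^{\chi(t)}e_{(b,\;\chi,\;t_b')}.$$
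Here $\psi$ runs over all $\mathbb F_p$-valued functions of $l$, and $\chi$ over all $\mathbb F_p$-valued functions on $\mathcal T$. Since $\sum_\psi\omega^{\psi(l)-\psi(\tilde l)}=0$ for $l\ne\tilde l$, and likewise for $\chi$, both matrices are scaled isometries.

Consider the entry of $U(M\otimes I_{\mathcal T})V^T$ in row $(a,\alpha,\psi)$ and column $(b,\chi,i)$. A pair $(l,t)$ contributes only if $t=\alpha+h(a,l)$ and row $l$ of $G_{ab}$ has its nonzero entry in column $i-\alpha_b'$. There is exactly one such pair, and the entry equals
$$\zeta^{-\alpha_b''}\,\omega^{\psi(l)+\chi(t)}\,y_{i-\alpha_b'}.$$
As a function of $i$, this has the form (3.1). The new matrix is the transpose of a column array.

*Step 2: lowering the degree.* Every function $\mathcal I\to\mathbb F_p$ is a polynomial. Suppose that the masks of $M$ have the form (3.1), with degrees at most $q\ge2$. Now let $\mathcal T=\mathcal I^{\mathcal B}$, and define
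$$Ue_{(a,i,t)}=\omega^{-\sum_bf_{ab}(t_b)}\sum_{\gamma\in\mathcal T}\omega^{\gamma\cdot t}e_{(a,\;\sum_bt_b-i,\;\gamma,\;i)},$$
$$Ve_{(b,t)}=\sum_{v\in\mathcal I}\omega^{v\cdot t_b}e_{(b,\;(t_{b'})_{b'\ne b},\;v)}.$$
These are scaled isometries by the orthogonality of characters.

Consider the entry of $U(M\otimes I_{\mathcal T})V^T$ in row $(a,\alpha,\gamma,i)$ and column $(b,(t_{b'})_{b'\ne b},v)$. The only contribution has $t_b=i+\eta$, where $\eta=\alpha-\sum_{b'\ne b}t_{b'}$. Up to a root of unity independent of $i$, the entry is
$$\omega^{f_{ab}(i)-f_{ab}(i+\eta)+(\gamma_b+v)\cdot i}\,y_{i+c_{ab}}.$$
The exponent has degree at most $q-1$ in $i$. Finitely many repetitions make all exponents affine. ∎

**Lemma 3.3** *Let $p$ be prime and $F_p=(\omega^{jl})_{j,l\in\mathbb F_p}$. Divide the coordinates of a reachable vector into $p$-tuples. Applying $F_p$ to every tuple, or $F_p^{-1}$ to every tuple, gives a reachable vector.*

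*Proof* Append zero tuples so that the index set is $\mathbb F_p^s$, with the first index giving the position inside a tuple. Put $F=F_p\otimes I$.

The masks of Lemma 3.2 are products of a root of unity, a translation, and multiplication by a character. Conjugation by $F$ maps such products to products of the same kind. Thus $FG_{ab}\,y=G'_{ab}Fy$ for masks $G'_{ab}$. Applying the scaled isometry $F$ to every block therefore gives an array for $Fy$.

Finally, $F_p^{-1}$ is $p^{-1}F_p$ followed by a permutation. ∎

**Lemma 3.4** *If $y$ is reachable and $v\ne0$ is a rational vector of the same length, then $y-2vv^Ty/\|v\|^2$ is reachable.*

*Proof* We first show that, for a prime $p$, one coordinate $y_j$ can be *split* into $p^2$ copies of $y_j/p$. Replace each coordinate by a $p\times p$ table that holds it in position $(0,0)$ and is zero elsewhere. Apply $F_p\otimes F_p$ to all tables, which makes each of them constant. Multiply entry $(u,u')$ of table $j$ by $\omega^{uu'}$. Then apply $F_p\otimes F_p$ to all tables again and divide by $p^2$.

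Every other table returns to its initial state, while entry $(w,w')$ of table $j$ becomes
$$p^{-2}y_j\sum_{u,u'}\omega^{uu'+uw+u'w'}=\omega^{-ww'}y_j/p.$$
Elementary operations remove the phases and the zeros. Each step can be reversed, so $p^2$ identical coordinates can also be *merged*.

Next, we can apply $I-2P_m$ to any $m$ chosen coordinates. Let $F$ be the tensor product of the $F_p$ over the prime factors of $m$, counted with multiplicity. After appending zeros, divide the coordinates into $m$-tuples, one of which is the chosen tuple. Apply $F$ to all tuples, change the sign of the first entry of the chosen tuple, and apply $F^{-1}$ to all tuples. The chosen tuple is multiplied by $I-2P_m$, and the others are unchanged.

By scaling $v$ and changing signs, we may assume that the $v_j$ are nonnegative integers. For each $v_j>0$, split $y_j$ into $v_j^2$ copies of $y_j/v_j$. Apply $I-2P_m$ to these $m=\|v\|^2$ coordinates. Each copy of $y_j/v_j$ becomes $y_j/v_j-2v^Ty/\|v\|^2$. Merging the copies proves the lemma. ∎

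**Theorem 3.1** *Let $W\subset\mathbb R^{n\times n}$ be a rational subspace. There are real matrices $U,V\in\mathbb R^{N_0\times nr}$ with orthonormal columns such that $\Phi(Y)=U(Y\otimes I_r)V^T$ has the following properties.*

(a) *$\Phi$ maps rational matrices to rational matrices.*

(b) *If $\Omega$ is the union of the supports of the matrices in $\Phi(W)$, then every matrix in $\Phi(W^\perp)$ vanishes on $\Omega$.*

(c) *For each column index $j$ there is $c_j\ge0$ such that $\langle\Phi(Y)e_j,\Phi(Y')e_j\rangle=c_j\langle Y,Y'\rangle$ for all $Y,Y'$.*

*Proof* Put $y=\operatorname{vec}Y$, let $P$ be the orthogonal projector onto $W$, and let $(w_i)$ be an orthogonal rational basis of $W^\perp$. The reflections along the vectors $(w_i,-w_i)$ take $(y,0)$ to
$$\tilde y=(Py,\;y-Py).$$
By Lemmas 3.1 and 3.4, there is an array $M=U_0(Y\otimes I)V_0^T$ for $\tilde y$, with $U_0^*U_0=q_1I$ and $V_0^*V_0=q_2I$. Using Step 1 of Lemma 3.2 once more if necessary, we may assume that $M$ is a column array. Repeating all block rows $k$ times multiplies $q_1$ by $k$, so we may also assume that $\sqrt{q_1q_2}$ is rational.

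It remains to pass to real matrices. All entries of $U_0$, $V_0$ and the masks lie in $\mathbb Q(\zeta)$ for a primitive $m$th root of unity $\zeta$. Let $S$ be the cyclic shift on $\mathbb R^m$. Evaluate the $m$th cyclotomic polynomial at $S$, and let $\Pi$ be the orthogonal projector onto the kernel of the result. Then $\Pi$ is rational and commutes with $S$.

For rational polynomials $f$, the rule $\rho(f(\zeta))=f(S)\Pi$ defines an additive and multiplicative map from $\mathbb Q(\zeta)$ to rational matrices. It satisfies $\rho(\bar x)=\rho(x)^T$. Applying $\rho$ to every entry gives, for rational $Y$,
$$\rho(M)=\rho(U_0)(Y\otimes I\otimes\Pi)\,\rho(\bar V_0)^T,$$
where $\rho(U_0)^T\rho(U_0)=q_1I\otimes\Pi$ and $\rho(\bar V_0)^T\rho(\bar V_0)=q_2I\otimes\Pi$.

Write $\Pi=QQ^T$ with $Q^TQ=I$, and set
$$U=\rho(U_0)(I\otimes Q)/\sqrt{q_1},\qquad V=\rho(\bar V_0)(I\otimes Q)/\sqrt{q_2}.$$
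These matrices have orthonormal columns, and $\Phi=\rho(M)/\sqrt{q_1q_2}$ on rational matrices. By linearity, every entry of $\Phi(Y)$ is a fixed rational multiple of one coordinate of $\tilde y$, for all real $Y$. This proves (a) and (b).

Each coordinate of $\tilde y$ occurs $|\mathcal A|$ times in each column of $M$. Moreover, $\rho(x)^T\rho(x)=\Pi$ for every root of unity $x\in\mathbb Q(\zeta)$. Since $Y\mapsto\tilde y$ is an isometry, (c) follows. Appending zero rows to $U$ or $V$ makes $\Phi(Y)$ square. ∎

**Remark 3.1** Lemma 3.1 is quantum teleportation [1] in matrix form. The use of one auxiliary index $t_b$ for every column $b$ follows Vaidman [20], and the degree reduction is modeled on the gate hierarchy of Gottesman and Chuang [8]. Exact protocols with finite resources are known for special families of operations, such as stabilizer measurements [6] and Clifford+T circuits [17]. We need exactness for every rational projector, which Step 1 of Lemma 3.2 provides by allowing a change of prime. We know of no reference for this case.

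## 4 Exact embedding

Theorem 3.1 deals with the subspace $W$. To deal with the linear objective, we must produce arbitrary rational slopes from the slopes $\pm\lambda$ of $\theta_2$. We replace each entry by a block of signs that has the required mean and a small fluctuation in spectral norm.

**Lemma 4.1** *Let $A$ be a rational $N_0\times N_0$ matrix, let $\Omega$ be a set of positions, and let $\varrho>0$. There are an integer $m$, a number $\lambda>0$ and a matrix $\Delta$ with $m\times m$ blocks $\Delta_{ij}$ such that:*

(a) *$\lambda m\ge\|A\|_\infty+\varrho$, and $\lambda^{-2}$ is an integer not smaller than $mN_0$;*

(b) *every $\Delta_{ij}$ has zero row and column sums, $\Delta_{ij}=0$ for $(i,j)\notin\Omega$, and $\|\Delta\|_2\le\frac12$;*

(c) *for $(i,j)\in\Omega$, all entries of $A_{ij}P_m+\Delta_{ij}$ are $\pm\lambda$, and its diagonal entries are $-\lambda$.*

*If $A$ and $\Omega$ are symmetric, then so is $\Delta$.*

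*Proof* Let $q$ be a common denominator of the entries of $A$. Choose a power of two $h\ge2$ with $\kappa:=h/(2q)\ge\|A\|_\infty+\varrho$. Put $m=h^{2l+1}$ and $\lambda=\kappa/m$, so that $1/\lambda=2qh^{2l}$. Then (a) holds for large $l$.

For $(i,j)\in\Omega$, choose $\varphi:\mathbb F_h\to\{\pm1\}$ with $\varphi(0)=-1$ and with exactly $h/2+qA_{ij}$ positive values. Let this choice depend only on the number $A_{ij}$. The mean of $\varphi$ is $A_{ij}/\kappa$. On the additive group $\mathbb F_h\times\mathbb F_h^l\times\mathbb F_h^l$, define $\phi(x_0,x',x'')=\varphi(x_0+x'\cdot x'')$, and put
$$\Delta_{ij}=\lambda\,[\phi(x+y)]_{x,y}-A_{ij}P_m.$$
The characteristic is two, so (c) holds. The symmetry claim is also immediate.

The eigenvalues of the symmetric matrix $\lambda[\phi(x+y)]$ are $\kappa$ times the normalized Fourier coefficients of $\phi$. The constant eigenvector has eigenvalue $A_{ij}$, so $\Delta_{ij}$ has zero row and column sums.

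Let $\chi$ be a nontrivial character of $\mathbb F_h$. The nonzero Fourier coefficients of $\chi(x_0)\chi(x'\cdot x'')$ have modulus $h^{-l}$, and they belong to characters that restrict to $\chi$ in the variable $x_0$. Expanding $\varphi$ in characters thus gives $\|\Delta_{ij}\|_2\le\kappa h^{-l}$. Hence $\|\Delta\|_2\le N_0\kappa h^{-l}\le\frac12$ for large $l$. ∎

Write (1.3) in the form (1.1), with $f_1=\delta_{\mathbb S^n_+}$ and $f_2=\langle C,\cdot\rangle+\delta_W$.

**Assumption 4.1** The subspace $W\subset\mathbb S^n$ and the matrix $C\in\mathbb S^n$ are rational, and $B\in\mathbb S^n$ is arbitrary. In case (P), $f_3=\delta_{\{0\}}$. In case (Q), $f_3=\frac\mu2\|\cdot\|^2$. In case (A), $f_3=\delta_{W'}$ for a subspace $W'\subset\mathbb S^n$ of traceless matrices.

By a *splitting scheme* we mean a sequence of the following operations, applied to previously computed values with prescribed coefficients.

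- **(S1)** Minimize $\mathcal L_\beta+\frac\sigma2\|x_i-x_i'\|^2$ in one block $x_i$, where $\beta>0$ and $\sigma\ge0$. The optimality condition provides a subgradient at the minimizer.
- **(S2)** Add to a variable a multiple of a constraint residual, or a multiple of the difference of two values of one variable.

This includes (1.2) in any order, with varying penalty parameters and multiplier step sizes. It also includes Jacobian, proximal, averaged and extrapolated variants, and the correction step of [10].

**Theorem 4.1** *Suppose Assumption 4.1 holds, and let $R>0$. There are an instance of the corresponding model (P), (Q) or (A) with $\lambda=1/\sqrt N$, a positive multiple $\mathcal E:\mathbb S^n\to\mathbb R^{N\times N}$ of a linear isometry, and matrices $\bar x_1=0,\bar x_2,\bar x_3,\bar z$ with $D=\bar x_2+\bar x_3+\mathcal E(B)$, such that the following statements hold.*

(i) *If $G\in\partial f_i(X)$ and $\|X\|,\|G\|\le R$, then $\bar z+\mathcal E(G)\in\partial\theta_i(\bar x_i+\mathcal E(X))$.*

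(ii) *Run the same splitting scheme on (1.3) and on this instance. If*
$$x_i=\bar x_i+\mathcal E(X_i),\qquad z=\bar z+\mathcal E(Z)\tag{4.1}$$
*holds for the starting points, then it holds for all iterates, as long as the minimizers and subgradients in the run on (1.3) have norm at most $R$.*

(iii) *Suppose (1.3) has a saddle point whose components have norm at most $R$. Then its image under (4.1) is a saddle point. Moreover, every solution $x$ of the instance gives a solution $X_i=\mathcal E^\dagger(x_i-\bar x_i)$ of (1.3), where $\mathcal E^\dagger$ is the pseudoinverse.*

*Proof* Take $\Phi$ and $\Omega$ from Theorem 3.1, and a rational number $\tau\in(0,1/R]$. Apply Lemma 4.1 with $A=\Phi(I+\tau C)$ and $\varrho=3$. Put $N=\lambda^{-2}$ and $\Psi(Y)=\Phi(Y)\otimes P_m$. Pad $\Psi(Y)$ and $\Delta$ with zeros to size $N\times N$. Then
$$\Psi(Y)=\tilde U(Y\otimes I_r)\tilde V^T,\qquad\tilde U^T\Delta=0,\qquad\Delta\tilde V=0,\qquad\|\Psi(Y)\|_\infty\le\|Y\|_2/m,\tag{4.2}$$
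where $\tilde U$ and $\tilde V$ have orthonormal columns. Property (c) of Theorem 3.1 also holds for $\Psi$.

Let $\tilde\Omega$ be the union of the blocks indexed by $\Omega$. Define
$$\mathcal E=\tau\Psi,\qquad\bar z=\Psi(I)+\Delta,\qquad\Lambda=\bar z+\mathcal E(C).$$
By Lemma 4.1, the entries of $\Lambda$ on $\tilde\Omega$ are $\pm\lambda$. Fix $L\ge2$. Let $\bar x_2$ equal $L\Lambda/\lambda$ on $\tilde\Omega$ and zero elsewhere. Let $\bar x_3=\bar z/\mu$ in case (Q), and $\bar x_3=0$ otherwise.

In case (A), let $J_j$ have full column rank and range $\{\Psi(Y)e_j\mid Y\in W'\}$. If column $j$ of $\Psi$ vanishes identically, then so does column $j$ of $\bar z$, and we may instead take any $J_j$ of rank $\dim W'$.

(i) For $i=1$, we have $X\succeq0$, $G\preceq0$ and $XG=0$, so $0\preceq I+\tau G\preceq I$. By (4.2), the matrix $\bar z+\mathcal E(G)=\Psi(I+\tau G)+\Delta$ has spectral norm at most one. Its inner product with $\mathcal E(X)$ is $\tau r\operatorname{tr}X=\|\mathcal E(X)\|_*$. Hence it is a subgradient.

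For $i=2$, we have $X\in W$ and $G-C\perp W$. The matrix $\mathcal E(X)$ is supported in $\tilde\Omega$, and its entries have modulus at most one. Thus $\bar x_2+\mathcal E(X)$ has support $\tilde\Omega$, where it has the signs of $\Lambda$. On $\tilde\Omega$, Theorem 3.1(b) gives $\bar z+\mathcal E(G)=\Lambda$. Outside $\tilde\Omega$, this matrix agrees with $\Psi(I+\tau G)$, whose entries have modulus at most $2/m<\lambda$. Hence it is a subgradient.

For $i=3$, cases (P) and (Q) are immediate. In case (A), we have $X\in W'$, so $\mathcal E(X)\in\mathcal J$. Since $G\perp W'$ and $W'$ is traceless, $I+\tau G\perp W'$. By Theorem 3.1(c) and (4.2), the matrix $\Psi(I+\tau G)+\Delta$ is orthogonal to $\mathcal J$, as required.

(ii) Under (4.1), residuals and differences for the instance are the images under $\mathcal E$ of those for (1.3). Hence (S2) preserves (4.1).

Suppose (S1) produces $X_i$ and the subgradient $G$ for (1.3). The optimality condition of the corresponding subproblem at $\bar x_i+\mathcal E(X_i)$ is then precisely the inclusion in (i). The minimizer is unique, so (4.1) is preserved again.

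(iii) The first assertion follows from (i). Let $\hat Z$ be the multiplier of the given saddle point, and put $\hat z=\Psi(I+\tau\hat Z)+\Delta$. Every solution $x$ satisfies $\hat z\in\partial\theta_i(x_i)$. Clearly $\sum_iX_i=B$, so it suffices to show that $\hat Z\in\partial f_i(X_i)$.

The singular value one of $\hat z$ comes only from the kernel of $\hat Z$. By Sect. 2.1, $x_1=\tilde UH\tilde V^T$ with $H\succeq0$ and $(\hat Z\otimes I_r)H=0$. The matrix $X_1$ is a positive multiple of the partial trace of $H$. Thus $X_1\succeq0$ and $\langle X_1,\hat Z\rangle=0$.

Outside $\tilde\Omega$, the entries of $\hat z$ have modulus less than $\lambda$. Hence $x_2-\bar x_2$ is supported in $\tilde\Omega$. It is therefore orthogonal to $\Psi(W^\perp)$, which gives $X_2\in W$.

In cases (P) and (Q), $x_3$ is determined by $\hat z$, so $X_3$ is the third component of the given saddle point. In case (A), $x_3\in\mathcal J$ is orthogonal to $\Psi(W'^\perp)$, so $X_3\in W'$. ∎

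For a semidefinite program with a saddle point, the two-block ADMM with fixed $\beta$ has bounded iterates and subgradients. One value of $R$ then covers the entire infinite run.

**Remark 4.1** If $I\in W$, as in the dual forms of the max-cut and Lovász theta relaxations, the embedding in (P) also respects the zero starting point. Fix $\beta$, take $L\ge2+1/\beta$, and update $x_2$ first. Now $\bar z$ is supported in $\tilde\Omega$, and $\|\bar z\|_\infty\le1$. Replacing the start $(x_1,z)=(0,\bar z)$ by $(0,0)$ therefore shifts $x_2^1$ by $-\bar z/\beta$ without changing its signs or its subgradient. The quantity $z^0-\beta x_2^1$ is unchanged, and hence so are $x_1^1$, $z^1$ and all later iterates.

## 5 Divergence

We construct orbits that rotate by a root of unity at each iteration; cycles of this kind were used for the heavy-ball method in [9]. Throughout this section,
$$\xi=e^{\mathrm i\pi/8},\qquad d=1-\xi^{-1},\qquad\nu=\frac1{1-d^2}=\frac{2\xi-\xi^2}{5-4\cos(\pi/8)}\approx0.87441+0.04466\,\mathrm i.$$
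Given an update order and $\beta$, a *mode* consists of vectors $u_i,g_i\in\mathbb C^2$, with all $g_i\ne0$, such that $x_i^k=\xi^ku_i$ and $g_i^k=\xi^kg_i$ satisfy (2.1) with $D=0$ in that order.

**Lemma 5.1** *For every update order and every $\beta>0$, there are modes of both of the following kinds.*

(a) *$g_i\in K_i$ and $u_i\perp K_i$, where $K_1=\mathbb C(1,0)$, $K_2=\mathbb C(3,1)$, and $K_3$ is a complex line independent of $\beta$.*

(b) *$g_2\in\mathbb C(1,0)$, $u_2\in\mathbb C(0,1)$, $\beta u_3=Y_3g_3$ and $\beta u_1=Y_1g_1$, where $Y_3$ is rational, symmetric and positive definite, and $Y_1$ is Hermitian and positive definite.*

*Proof* Let $T=\operatorname{diag}(1,0)$, and let $Q$ be the orthogonal projector onto $\mathbb C(3,1)$. For (a), take $T'=Q$ and $t=0$. For (b), take $t>0$ small and
$$T'=(I+dY_3)^{-1},\qquad Y_3=j(I-Q)+j^{-1}Q,$$
with $j$ a large integer. In both cases $T'$ equals its transpose, and $x:=T'e_1$ is as close to $(0.9,0.3)$ as we wish.

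We look for $g=(\nu,\zeta)$ with $g^*(x-g)=td$. This equation reads
$$\bar\zeta x_2-|\zeta|^2=w,\qquad w:=td+\bar\nu(\nu-x_1).$$
It is solved by $\bar\zeta=(w+s)/x_2$ whenever $s\ge0$ satisfies $|w+s|^2=s|x_2|^2$. Such an $s$ exists if $2|w|+2\operatorname{Re}w\le|x_2|^2$.

For $t=0$ and $x=(0.9,0.3)$, we have $w\approx-0.02038+0.04020\,\mathrm i$. The left side is then less than $0.05$, and the right side is $0.09$. Hence $g$ exists in both cases.

In case (a), let $T''$ be the orthogonal projector onto $\mathbb Cg$. In case (b), put $u=(x-g)/d$, so that $g^*u=t$, and let
$$Y_1=\frac{uu^*}t+I-\frac{gg^*}{\|g\|^2}\succ0,\qquad T''=(I+dY_1)^{-1}.$$
In both cases $T''x=g$, so $\operatorname{tr}(T''T'T)=\nu$. Cyclic rearrangements of the product have the same trace. So do the reversed arrangements after $T''$ is replaced by its transpose, which is a matrix of the same kind.

Assign $(T,T',T'')$ to the blocks $(1,2,3)$ in case (a), and to the blocks $(2,3,1)$ in case (b). Number the blocks for the moment in update order, with matrices $T_1,T_2,T_3$. The product $T_3T_2T_1$ has rank one and trace $\nu$, so it has an eigenvector $g_3$ with eigenvalue $\nu$. Put $g_0=g_3/\nu$, $g_1=T_1g_0$ and $g_2=T_2g_1$. Then $T_3g_2=g_3$, and Lemma 2.1 gives a mode.

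If $T_i$ is a projector, then $g_i$ lies in its range and $u_i$ lies in its kernel. If $T_i=(I+dY)^{-1}$, then $\beta u_i=Yg_i$. ∎

### 5.1 Image alignment

**Theorem 5.1** *For every update order there is an instance of (A), with $\lambda=1/\sqrt N$ and with each $J_j$ consisting of two independent columns, that has the following property. For every $\beta>0$, the scheme (1.2) in that order has orbits of minimal period 16 arbitrarily close to a saddle point.*

*Proof* For $v\in\mathbb C^2$, let
$$\iota(v)=\operatorname{diag}(y,-y)\in\mathbb S^8,\qquad y=(\operatorname{Re}v_1,\operatorname{Im}v_1,\operatorname{Re}v_2,\operatorname{Im}v_2).$$
Take a mode from Lemma 5.1(a), and consider (1.3) with
$$B=\operatorname{diag}(0,0,1,1,0,0,1,1),\qquad C=0,\qquad W=\iota(K_2^\perp),\qquad W'=\iota(K_3^\perp).$$
Assumption 4.1 holds, and the data do not depend on $\beta$. The matrix $\hat Z=B-I$ is orthogonal to $\iota(\mathbb C^2)$, so $(B,0,0,\hat Z)$ is a saddle point.

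For $\varepsilon>0$, put
$$X_1^k=B+\varepsilon\iota(\xi^ku_1),\qquad X_i^k=\varepsilon\iota(\xi^ku_i)\ \ (i=2,3),\qquad G_i^k=\hat Z+\varepsilon\iota(\xi^kg_i).$$
These sequences satisfy (2.1). They also satisfy $X_2^k\in W$, $G_2^k\perp W$, $X_3^k\in W'$ and $G_3^k\perp W'$. For small $\varepsilon$, the diagonal matrices $X_1^k\succeq0$ and $G_1^k\preceq0$ have disjoint supports, and all norms are at most 3.

Hence (2.2) holds, and we have an orbit of minimal period 16. Theorem 4.1 with $R=3$ transfers it to (A). ∎

### 5.2 Latent variable graphical model selection

Model (G) is not covered by Theorem 4.1, but Lemma 4.1 applies to it directly.

**Theorem 5.2** *For every update order and every $\beta>0$, there is an instance of (G), with $\Sigma\succ0$ and $\alpha,\gamma>0$, on which the scheme (1.2) in that order has an orbit of minimal period 16. This instance has a saddle point.*

*Proof* Take a mode from Lemma 5.1(b), scaled so that $g_3^*Y_3g_3=1$. We first build an orbit of Hermitian $3\times3$ matrices. For $v\in\mathbb C^2$, write
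$$[v]=\begin{pmatrix}0&v^*\\v&0\end{pmatrix}.$$
Let $K=\operatorname{diag}(1,Y_3^{-1})$, choose an integer $\gamma>\|K\|_2$, and put $\hat Z=\gamma I-K\succ0$. Define $G_i^k=\hat Z+[\xi^kg_i]$ and $X_i^k=\hat X_i+[\xi^ku_i]$, where
$$\hat X_1=\operatorname{diag}(1+u_1^*g_1,\;Y_1/\beta),\qquad\hat X_3=\operatorname{diag}(1/\beta,\;\beta u_3u_3^*),\qquad\hat X_2=-\hat X_1-\hat X_3.$$
These sequences satisfy (2.1) with $D=0$.

The Schur complement of $Y_1/\beta$ in $X_1^k$ equals one. Hence $X_1^k\succ0$, and block inversion gives
$$G_1^k+(X_1^k)^{-1}=\hat Z+\operatorname{diag}(1,\;\beta Y_1^{-1}+g_1g_1^*)=:\Sigma_0\succ0.\tag{5.1}$$

Next, $X_3^k=\beta^{-1}v_kv_k^*$ with $v_k=(1,\xi^kY_3g_3)$. The matrix $\gamma I-G_3^k=K-[\xi^kg_3]$ has Schur complement $1-g_3^*Y_3g_3=0$ and annihilates $v_k$. Thus
$$X_3^k\succeq0,\qquad\gamma I-G_3^k\succeq0,\qquad(\gamma I-G_3^k)X_3^k=0.\tag{5.2}$$

Finally, $X_2^k$ vanishes in positions $(1,2)$ and $(2,1)$, and $G_2^k$ agrees with $\hat Z$ in all other positions.

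Now replace each Hermitian matrix $H_1+\mathrm iH_2$ by the real symmetric matrix $\begin{pmatrix}H_1&-H_2\\H_2&H_1\end{pmatrix}$, keeping the notation. This preserves (2.1), (5.1) and (5.2). Let $\Omega$ be the set of positions that do not come from $(1,2)$ or $(2,1)$. It is symmetric and contains the diagonal.

Apply Lemma 4.1 to $A=\hat Z$ and $\Omega$, with
$$\varrho=2+\max_k\big(\|X_2^k\|_\infty+\|G_2^k\|_\infty\big).$$
Put $\alpha=\lambda$, $\Psi(Y)=Y\otimes P_m$, $P=I-\Psi(I)$ and $H=P-\Delta$. Since $\Delta=P\Delta P$ and $\|\Delta\|_2\le\frac12$, the matrix $H$ is positive definite on the range of $P$. Define
$$\Sigma=\Psi(\Sigma_0)+\Delta+H^\dagger.$$
On the range of $P$, its eigenvalues have the form $s+1/(1-s)$ with $|s|\le\frac12$. These numbers are positive, so $\Sigma\succ0$.

Consider
$$x_1^k=\Psi(X_1^k)+H,\qquad x_2^k=\Psi(X_2^k)-H,\qquad x_3^k=\Psi(X_3^k),\qquad g_i^k=\Psi(G_i^k)+\Delta.$$
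These sequences satisfy (2.1) and have minimal period 16. It remains to verify (2.2).

For the first block, $x_1^k\succ0$, and (5.1) gives $g_1^k=\Sigma-(x_1^k)^{-1}$.

For the third block, $x_3^k\succeq0$. By (5.2), the matrix $\gamma I-g_3^k=\Psi(\gamma I-G_3^k)+\gamma P-\Delta$ is positive semidefinite and annihilates $x_3^k$.

For the second block, put $\Lambda=\Psi(\hat Z)+\Delta$. On the blocks indexed by $\Omega$, we have $g_2^k=\Lambda$, with entries $\pm\alpha$. Moreover,
$$x_2^k=\Lambda-I+\Psi(X_2^k+I-\hat Z).$$
The entries of the last term have modulus less than $\alpha$, and the diagonal of $\Lambda$ is negative. Hence $x_2^k$ has the signs of $\Lambda$ on these blocks. On all other blocks, $x_2^k=0$ and the entries of $g_2^k$ have modulus less than $\alpha$. This proves (2.2).

Since $\Sigma\succ0$, the objective is coercive. Since $\theta_2$ is finite everywhere, a multiplier exists as well. ∎

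## 6 Worst-case convergence rate

On (P), and on (Q) with $\beta<6\mu/17$, the scheme (1.2) converges [2]. The same paper obtains linear convergence under an error bound. Such bounds can fail for nuclear norm problems with a designed linear map [24]. We show that for (P) and (Q), where there is no such map to design, no polynomial exponent is valid for all instances.

We use two known estimates. First, suppose that $\theta_3$ is strongly convex with modulus $\mu$ and that $\beta<6\mu/17$. For a feasible point $x'$, put
$$V_k=\beta^2\sum_{i=2}^3\|x_i^k-x_i'\|^2+\|z^k\|^2+\frac{10}3\beta^2\|x_3^k-x_3^{k-1}\|^2.$$
Taking $z'=0$ in [2, Lemma 3.3] and dropping nonpositive terms gives
$$V_{k+1}\le V_k+2\beta\sum_i\big(\theta_i(x_i')-\theta_i(x_i^{k+1})\big),\qquad k\ge1.\tag{6.1}$$
Second, for the two-block ADMM, the quantity $\beta\|x_2^{k+1}-x_2^k\|^2+\beta^{-1}\|z^{k+1}-z^k\|^2$ is nonincreasing for $k\ge1$ [11].

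**Theorem 6.1** *Let $\epsilon>0$. Consider (P) with $\beta>0$, or (Q) with $0<\beta<6\mu/17$. There are an instance with $\lambda=1/\sqrt N$, a bounded set of starting points and a constant $c>0$ with the following property. For every $k\ge1$, some starting point in this set gives*
$$\operatorname{dist}(x_1^k,\mathcal X_1^*)\ge c\,k^{-\epsilon},$$
*where $\mathcal X_1^*$ is the set of first components of solutions.*

*Proof* We use a version of Sturm's example [18]. Index matrices by $0,\dots,n$, where $2^n-1\ge1/\epsilon$. In (1.3), take $C=0$, $B=e_0e_0^T$ and
$$W=\{X\in\mathbb S^{n+1}\mid X_{00}=X_{nn}=0,\ X_{ii}=X_{0,i+1}\text{ for }1\le i<n\}.$$
The point $(B,0,0,0)$ is a saddle point. Every solution has $X_3=0$ and $X_1\in B+W$. Positive semidefiniteness then forces rows $n,n-1,\dots,1$ of $X_1$ to vanish in turn, so $X_1=B$.

For $0<s\le1$, let $v=(1,s,s^2,s^4,\dots,s^{2^{n-1}})$ and $\eta=s^{2^n}$. Start from
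$$X_1^0=vv^T,\qquad X_2^0=B-vv^T+\eta e_ne_n^T\in W,\qquad X_3^0=Z^0=0.$$
This is a fixed point of the scheme for the right-hand side $B+\eta e_ne_n^T$. Proximal maps are nonexpansive, so the first two iterates for the right-hand side $B$ lie within $O(\eta)$ of the starting point.

In case (P), the two-block estimate shows that every later step in $(X_2,Z)$ has length $O(\eta)$. In case (Q), apply (6.1) with the feasible point $(X_1^0,X_2^0,-\eta e_ne_n^T)$. Its objective value is $\mu\eta^2/2$, and the objective is nonnegative, so $V_k=O(k\eta^2)$.

In both cases $X_1^k=B-X_2^k-X_3^k+(Z^{k-1}-Z^k)/\beta$. Hence there is $c_0\ge1$, independent of $s$ and $k$, such that the first $k$ iterates stay within $c_0k\eta$ of the starting point.

Choose $s=(2c_0k)^{-1/(2^n-1)}$, so that $c_0k\eta=s/2$. Since $\|X_1^0-B\|\ge s$, we obtain $\|X_1^k-B\|\ge s/2$.

By (2.1), the iterates and subgradients up to step $k$ lie in a ball whose radius $R\ge1$ does not depend on $k$. Apply Theorem 4.1 with this $R$. Part (ii) gives $x_1^k=\mathcal E(X_1^k)$, and part (iii) gives $\mathcal E^\dagger x_1=B$ for every $x_1\in\mathcal X_1^*$. Therefore
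$$\operatorname{dist}(x_1^k,\mathcal X_1^*)\ge\tau\sqrt r\,\|X_1^k-B\|\ge\tau\sqrt r\,s/2\ge c\,k^{-\epsilon}.\qquad∎$$

## 7 Conclusions

Every bounded run of a splitting scheme on a rational semidefinite program also occurs, exactly, on an instance of robust principal component analysis. The direct extension of ADMM can cycle on image alignment and on latent variable graphical model selection, and no constant penalty parameter chosen independently of the instance prevents this. An explanation of its practical success on these two models must therefore use more than their form: for example, the data, the dimension, the starting point or the rule for choosing $\beta$.

Several questions remain. We do not know whether an embedding that preserves the iterates can have polynomial size, or whether Theorem 4.1 holds exactly for all real subspaces $W$. We have also not shown that the cycles of Sect. 5 attract nearby orbits, or that they can be reached from zero.
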